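\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{observation}{Observation}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\CC}{\mathfrak{C}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title{A Short Proof That Cross-Products are Hard to Learn from Equivalence or Subset Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof That Cross-Products are Hard to Learn}
\institute{}
\maketitle

\begin{abstract}
Caulfield and Seshia introduced a class of concepts $\cc(s)$, indexed by strings, in which $\cc(s)$ can be learned from $|s|$ counterexamples. Their main lower bound says that a cross-product of $k$ such concepts, with string lengths summing to $r$, requires $k^r$ equivalence or subset queries. We give a short proof of this theorem, for the same class and with the same bound. The hard targets are the $k^r$ ways to distribute $1,\dots,r$ among $k$ increasing strings. The oracle builds its counterexample from the least positive integer missing from the query, and this rules out no hard target except the query itself.
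\end{abstract}

\section{Introduction}

In query-based learning, an algorithm identifies an unknown set by questioning an oracle \cite{angluin88}. When the set is a cross-product, one would like to learn it at about the combined cost of its components. This can be done when each counterexample can be attributed to a component, as in Moerman's algorithm for product automata \cite{moerman}. Caulfield and Seshia \cite{cs19,cs25} studied the question for general concept classes. They found that the costs add for superset queries, but that the two queries of Table~\ref{tab:queries} can suffer an exponential blow-up \cite[Theorem~1]{cs19}.

Their argument for the blow-up uses an oracle that remembers the whole interaction and always answers with fresh symbols. They recursively define the concepts that are ``justifiable'' after a given history, establish two propositions about them by induction, and then check an unqueried one against all earlier answers. This is the only earlier proof we know of. Our comparisons and numbering refer to the arXiv text \cite{cs19}, not to the later conference version \cite{cs25}.

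We show that the targets and the counterexamples can all be written down before the learner starts. The lower bound then follows from one membership check and the pigeonhole principle.

The concept class, the algorithm for a single component, and the general shape of the counterexamples are due to Caulfield and Seshia. Eliminating at most one candidate per query is Angluin's technique \cite{angluin88}, and is an extreme case of her approximate fingerprints \cite{angluin90}. Our contribution is the family of targets and the least-missing-integer rule that make this technique apply.

\begin{table}
\centering
\begin{tabular}{|l|c|c|}
\hline
Query on $c$ & Answer is `yes' when & Otherwise, a counterexample from\\ \hline
Subset & $c\subseteq c^*$ & $c\setminus c^*$\\ \hline
Equivalence & $c=c^*$ & $(c\setminus c^*)\cup(c^*\setminus c)$\\ \hline
\end{tabular}
\medskip
\caption{The two kinds of query, for a target $c^*$.}
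\label{tab:queries}
\end{table}

\subsection{A Motivating Example}

Suppose cards numbered $1,\dots,r$ are dealt face down into $k$ piles, each increasing from the top. There are $k^r$ possible deals. A player guesses the top few cards of each pile. The dealer finds the least number $a$ absent from the guess and says: ``Either you have a card wrong, or the next card in some pile is $a$.''

This reply is true unless the player has named the entire deal. If every guessed card is right, then $a$ is the smallest remaining card, so it comes next in its pile. The dealer did not even have to look at the piles to choose $a$, so the player learns only that the guess was not the entire deal. Section~\ref{sec:product} shows that this reply can be given as a single counterexample.

\section{Notation}

We write $\N^*$ for the finite strings of natural numbers, $\lambda$ for the empty string, and $w\le s$ when $w$ is a prefix of $s$. Fix $k\ge1$, and let $i$ range over $\{1,\dots,k\}$. The \emph{size} of a tuple of strings $\vec s=(s_1,\dots,s_k)$ is its sum of string lengths, $\sum|s_i|$. For a concept class $C$, the class $C^k$ consists of all products $c_1\times\dots\times c_k$ with $c_i\in C$.

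The learning model is that of \cite{cs19}. A \emph{learner} for a class is a deterministic algorithm whose queries are concepts from that class. It must halt and output the target, whichever valid counterexamples it receives. Both kinds of query can be handled together, for the following reason.

\begin{observation}\label{obs:both}
Any point of $c\setminus c^*$ is a valid answer to both the subset query and the equivalence query on $c$.
\end{observation}

\section{Products of Easy Concepts Can Be Hard}

The class of Caulfield and Seshia is $\CC:=\{\cc(s)\mid s\in\N^*\}$, where
\begin{equation}\label{eq:class}
\cc(s):=\{(w,a)\in\N^*\times\N \mid w\le s \text{ and } wa\not\le s\}.
\end{equation}
This is their recursive definition written out: $\cc(s)$ is the union of $\{s\}\times\N$ and the sets $\{w\}\times(\N\setminus\{b\})$ for all prefixes $wb$ of $s$ with $b\in\N$. We abbreviate $\prod\cc(s_i)$ to $\cc(\vec s)$.

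We first recall why one component is easy to learn \cite[Proposition~7]{cs19}. The proof of the lower bound does not use this fact.

\begin{proposition}\label{prop:easy}
With either kind of query, $\cc(s)$ can be learned from at most $|s|$ counterexamples, followed by one `yes'.
\end{proposition}

\begin{proof}
Keep a prefix $w$ of $s$, initially $\lambda$, and query $\cc(w)$. If $w=s$, the answer is `yes'. Otherwise $wb\le s$ for some $b\in\N$, and \eqref{eq:class} gives $\cc(w)\setminus\cc(s)=\{(w,b)\}$, so a counterexample is returned. If it is $(w,b)$, replace $w$ by $wb$. Any other counterexample is a pair $(u,a)\in\cc(s)\setminus\cc(w)$, where by \eqref{eq:class} the string $u$ is a prefix of $s$ longer than $w$. In that case, replace $w$ by $u$. Each counterexample lengthens $w$. \qed
\end{proof}

As in \cite{cs19}, we write $\#q_i:=|s_i|$ for the cost of learning $\cc(s_i)$ alone. This count leaves out the final `yes'.

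\subsection{Showing $\CC^k$ Needs $k^r$ Queries}\label{sec:product}

We need two definitions, one for the targets and one for the counterexamples.

\begin{itemize}
\item A \emph{deal} of size $r$ is a $k$-tuple of increasing strings, possibly empty, that together list each of $1,\dots,r$ exactly once. Each number can go in any of the $k$ strings, so there are $k^r$ deals of size $r$.
\item For an arbitrary tuple of strings $\vec v$, let $a$ be the least positive integer occurring in none of the $v_i$, and set
\[
x(\vec v):=\big((v_1,a),\dots,(v_k,a)\big).
\]
\end{itemize}

\begin{example}
For $k=2$, the deals of size $2$ are $(1\cdot2,\lambda)$, $(1,2)$, $(2,1)$ and $(\lambda,1\cdot2)$, where the dot denotes concatenation. The query $\vec v=(\lambda,2)$ has $x(\vec v)=((\lambda,1),(2,1))$. This point fails in the first coordinate for the deal $(1,2)$, and in the second coordinate for the other three. So it is a valid counterexample for all four.
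\end{example}

\begin{proposition}\label{prop:key}
If $\vec s$ is a deal and $\vec v$ is any other tuple of strings, then $x(\vec v)\in\cc(\vec v)\setminus\cc(\vec s)$.
\end{proposition}

\begin{proof}
By \eqref{eq:class}, $x(\vec v)\in\cc(\vec v)$. Suppose that also $x(\vec v)\in\cc(\vec s)$. Then for every $i$ we can write $s_i=v_iu_i$, and $v_ia\not\le s_i$. Since $\vec v\ne\vec s$, the remainders $u_i$ are not all empty. They contain exactly those numbers among $1,\dots,r$ that are missing from $\vec v$, where $r$ is the size of $\vec s$. So the least number in them is $a$. The remainder $u_j$ containing $a$ is increasing, so it begins with $a$. Hence $v_ja\le s_j$, a contradiction. \qed
\end{proof}

In particular, different deals give different concepts. The theorem now follows by counting.

\begin{theorem}\label{thm:main}
Let $A$ be any learner for $\CC^k$ that uses subset queries, equivalence queries, or both. For every $r\ge0$ there is a target $\prod\cc(s_i)$ with $\sum|s_i|=r$ on which valid answers force $A$ to make at least $k^r=k^{\sum\#q_i}$ queries.
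\end{theorem}

\begin{proof}
Run $A$, answering each query $\cc(\vec v)$ with $x(\vec v)$. By Proposition~\ref{prop:key} and Observation~\ref{obs:both}, the answers given up to any moment are valid for every deal not yet queried. Counting all sizes, infinitely many such deals always remain, so $A$ can never stop asking queries in this run.

Its first $k^r-1$ queries miss one of the $k^r$ deals of size $r$. With that deal as the target, the first $k^r-1$ answers are valid, and $A$ goes on to make another query. \qed
\end{proof}

This completes the proof. The two remarks below are not needed for it.

\begin{remark}
For $r\ge1$, the bound holds even if $A$ is told $r$ and is charged only for counterexamples. The reason is that for any $k^r$ or fewer queries $\vec v$, some target of size $r$ makes all the answers $x(\vec v)$ valid. If a deal of size $r$ is unqueried, take it. Otherwise the queries are exactly these deals, and any other tuple $\vec s$ of size $r$ works: $x(\vec v)\in\cc(\vec s)$ would give $v_i\le s_i$ for all $i$, and then $\vec v=\vec s$ because the sizes agree. Treating the output of $A$ as one more query, we see that $A$ cannot correctly halt after fewer than $k^r$ of these answers. It therefore makes $k^r$ queries, and on some target of size $r$ all of them receive counterexamples.
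\end{remark}

\begin{remark}
Proposition~\ref{prop:key} also avoids a gap in the argument of \cite{cs19}. Proposition~8 there asserts that all coordinatewise prefixes of a justifiable concept have been queried. In Example~1 there, however, $\cc(1)\times\cc(4)$ is justifiable while $\cc(\lambda)\times\cc(4)$ is unqueried. If the learner queries the latter next, a fresh-symbol answer such as $((\lambda,7),(4,8))$ lies in $\cc(1)\times\cc(4)$, and so eliminates a candidate that was never queried. Under the least-missing-integer rule this cannot happen to a deal.
\end{remark}

\section{Conclusion}

A single concept $\cc(s)$ can be learned from $|s|$ counterexamples, while a $k$-fold product of size $r$ requires $k^r$ subset or equivalence queries. The cause is that every concept of $\CC^k$ contains a point that lies in no other concept given by a deal. An oracle that returns this point leaves the learner to try the deals one at a time.

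\end{document}
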